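# Fraction-Free Ownership Inference for Pointer Programs with Lexical Aliases

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujiwara et al. verify programs with pointer arithmetic and nested arrays using fractional ownership that depends on array indices. Their verifier searches for ownership within fixed templates, and this search misses typable programs. We show that both the fractions and the search can be removed when aliasing is *lexical*: each alias annotation restates a binding, and a dereferenced pointer retains a share of the dereferenced cell, and is not used to overwrite it, until the annotation.

We replace ownership by read and write demands on access paths. These are described by Horn clauses generated from the program alone, so a principal solution exists whenever any solution does. A solution implies safety, including the success of the annotations. Every lexical fractional typing yields a solution, whatever fractions it uses. For nested arrays, the system has polynomial size and one access path per predicate, and a typing in Presburger arithmetic yields a solution in Presburger arithmetic. For lists, trees and other recursive heaps with constant offsets and block sizes, the value-independent part of the system is decidable in exponential time. It has regular solutions and subsumes every value-independent fractional typing.

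## 1 Introduction

Refinement types support automated verification because their inference reduces to constrained Horn clauses (CHCs). The verifier generates the clauses, and a general-purpose solver discovers the invariants. Mutable memory obstructs this approach, since a write through one pointer can falsify the refinement of another.

ConSORT [2] overcomes the obstruction with fractional ownership [4]. Writing requires ownership 1, and knowledge about a cell requires positive ownership. Tanaka et al. [3] let ownership depend on an array index. Fujiwara et al. [1] let it depend on the indices of all enclosing arrays.

This expressiveness makes inference harder. The ownership unknowns become functions, and the constraints on them are not Horn: whenever a pointer is copied, the inference must choose how to divide its ownership at every index. The procedures of [1, 3] therefore solve ∃∀ constraints over interval templates before calling a CHC solver. They are incomplete, and the implementation of [1] requires annotations on function arguments. Fujiwara et al. list three further problems: removing these annotations, discharging alias annotations statically, and handling recursive data structures.

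```
fill(n, pp) {
  if n <= 0 then 0 else {
    s = alloc(n); initArray(n, n, s);   // n cells, each set to n
    pp[0] := s;
    t = pp ⊞ 1; fill(n-1, t); alias(t = pp ⊞ 1); 0 } }
```
**Figure 1.** The jagged matrix example of [1], in abbreviated syntax.

Consider Figure 1, together with a client that reads `pp[i][j]` for $0\le i<n$ and $0\le j<n-i$. A fractional typing must anticipate this triangular region. We instead follow each read backwards, as a *demand*. A demand on `pp[i][j]` with $i>0$ enters the recursive call. A demand on `pp[0][j]` becomes a demand on `s[j]` and reaches the allocation, where $0\le j<n$ is checked. At the store, we also check that the two copies of the row do not carry clashing demands. Each of these steps is a Horn clause.

The difficulty is to do this without losing fractional typings. A function may receive overlapping arguments, replace a row on only some executions, or return borrowed shares that add up to 1 again. We show that a few facts about each single parameter path suffice, so the amounts never have to be counted.

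### Contributions

We define a Horn system $\mathcal H(P)$ and call its solutions *demand typings*.

- **Soundness.** A demand typing excludes assertion failures, null and out-of-bounds accesses, and failing alias annotations (Theorem 2). The soundness theorem of [1] permits the last of these.
- **Completeness.** Every lexical derivation of [1] yields a demand typing. So does every typing in a more liberal system with arbitrary real-valued ownership functions (Proposition 1 and Theorem 3). The inclusion is strict (Proposition 4).
- **Nested arrays.** Ownership and refinement inference become a single polynomial-size CHC problem over the integers, with no templates or function annotations. Presburger definability is preserved (Corollary 5).
- **Recursive heaps.** With constant offsets and block sizes, value-independent demand inference is decidable in exponential time, with no bound on path length (Theorem 6). Dereferencing a list terminator is treated as a safe abort.

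Annotations that equate independently obtained pointers are outside these results.

### Organization

Section 2 defines the language. Section 3 presents fractional typings and demand typings, and states soundness. Section 4 gives the results on inference. Sections 5 and 6 discuss limitations and related work, and Section 7 concludes. The proofs are in Appendix A.

## 2 Target Language

### 2.1 Syntax

We use a control-flow-graph version of the calculus of [1]. A program is a finite set of functions, including a parameterless function *main*. A function has integer variables $n$ and pointer variables $x,y$. Some variables are parameters, and one other variable, $\mathit{res}$, holds the result. The body is a finite acyclic graph with an entry $\mathit{in}$, which has no incoming edges, and an exit $\mathit{out}$, which has no outgoing edges. Each edge $p\to q$ carries an instruction:

```
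n = e      n = ⋆      assume ψ    assume x = nil    assume x ≠ nil    assert ψ
x = null   x = nil    x = alloc(e, v0)              u = f(w1, ..., wk)
n = y[e]   x[e] := n  x[e] := y
x = y ⊞ e  x = y[e]   detach x    alias x
```

Here $e$ is a linear integer term, $\psi$ is an integer formula, $\star$ is an arbitrary integer, and $v_0$ is $0$ or `null`. Parameters are never assigned. Along each path from the entry, every other variable is assigned at most once, and before it is used. Loops are written as recursion. Instructions other than calls are *basic*.

After `x = y ⊞ e` or `x = y[e]`, the variable $x$ is *attached* to $y$ until `detach x`. Unattached pointer variables are *roots*. The attached variables and their defining instructions must be determined by the program point, and no variable is attached at an exit. The instruction `detach x` requires $x$ to be attached, and `alias x` requires $x$ to be attached by a load.

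### 2.2 Operational Semantics

A configuration consists of a heap and a stack of activations. Values are integers, addresses $(a,i)$, `null` and `nil`. Variables initially hold $0$ or `null`, and arguments are passed by value. We set $(a,i)\boxplus j=(a,i+j)$, and $\boxplus$ leaves `null` and `nil` unchanged. Allocation chooses a new base $a$, fills the cells $(a,i)$ for $0\le i<e$ with $v_0$, and returns $(a,0)$.

A load or store mentioning $y[e]$ *accesses* $y\boxplus e$. The instruction `detach x` does nothing. If $x$ is attached by `x = y[e]`, then `alias x` accesses $y\boxplus e$ and checks that this cell holds $x$.

There are three kinds of *error*: a failing assertion, an access to `null` or an unallocated address, and a failing alias check. A program is *safe* if no run reaches an error.

A run stops without error at a false assumption, at an access to `nil`, or at a load that finds the wrong kind of value. The constant `nil` serves only to terminate recursive structures. In the simply typed programs of [1], neither `nil` nor a load of the wrong kind occurs.

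### 2.3 Access Paths

A *path* $x.\sigma$ is a pointer variable followed by a nonempty sequence of integers. For example, $x.i.j$ stands for the cell `x[i][j]`. Prefixes of a path are paths, and include the path itself unless they are called *proper*. A *parameter path* starts with a parameter.

In a simply typed program we use only paths whose length is at most the reference depth of their variable. The constructions below stay within this set, and the proofs apply to both choices of paths.

A *valuation* $\rho$ gives values to the integer variables of a function. At an entry, it gives $0$ to the non-parameters. At a point $p$ with valuation $\rho$, we resolve variables to roots:

$$[x](i\sigma)=\begin{cases}x.i\sigma & x\text{ is a root},\\ [y]((i+e)\,\sigma) & x\text{ is attached by }x=y\boxplus e,\\ [y](e\,i\,\sigma) & x\text{ is attached by }x=y[e].\end{cases}$$

In this definition $\sigma$ may be empty. In the last case, $[y](e)$ is the *link* of $x$. We write $\Lambda$ for the set of links at $p$. Induction on attachments gives the following property.

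> **(P)** The map $[x]$ is injective, and $[x](\sigma i)=[x](\sigma).i$. Every prefix of $[x](\sigma)$ is a link or is $[x](\sigma')$ for a prefix $\sigma'$ of $\sigma$. In particular, every prefix of a link is a link.

**Basic edges.** A basic instruction induces a relation $\rho\to\rho'$ on valuations. In this relation an integer load may return any integer, and tests on `nil` are ignored. An instruction that accesses $y\boxplus e$ has the *accessed path* $\omega=[y](e)$. Its *mode* is $\mathsf W$ for a store, in which case $\omega$ is *written*, and $\mathsf R$ otherwise.

The following table lists the paths that an instruction *assigns*, together with their *sources*.

| Instruction | Assigned path | Source |
|---|---|---|
| `detach x` | $x.\sigma$ | $[x](\sigma)$ |
| `x[e] := y` | $\omega.\sigma$ | $[y](\sigma)$, or $\bot$ if $\omega$ is a prefix of $[y](\sigma)$ |
| `x[e] := n` | $\omega.\sigma$ | $\bot$ |
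| `x = null`, `x = y ⊞ e`, `x = y[e]` | $x.\sigma$ | $\bot$ |
| `x = nil` | $x.\sigma$ | $\top$ |
| `x = alloc(e, v0)` | $x.\sigma$ | $\top$ if $\sigma$ is a single index in $[0,e)$, otherwise $\bot$ |

Every other path $\pi$ is *kept*, with $\mathrm{src}(\pi)=\pi$. If an assigned path $\pi'$ has a path $\pi$ as its source, then $\pi$ is kept and is not written. We call $(\pi,\pi')$ a *copy pair*.

Two relations describe integer contents.

- $\mathrm{Inh}(\pi,\pi',v)$ holds if $\pi=\mathrm{src}(\pi')$ is a path and $\pi'$ is not written. For `n = y[e]` and $\pi'=\omega$, it also requires $v=\rho'(n)$.
- $\mathrm{New}(\pi',v)$ holds for $(\omega,\rho(n))$ at `x[e] := n`, and for $(x.i,0)$ with $0\le i<e$ at an allocation.

**Call edges.** At a call $u=f(\ldots)$, the valuation $\rho$ determines an entry valuation $\rho^{in}$ of $f$. If $y_j$ is passed for the pointer parameter $x_j$, put
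$$\alpha(x_j.\sigma)=[y_j](\sigma),\qquad C(\pi)=\alpha^{-1}(\pi).$$
The set $C(\pi)$ contains at most one path per parameter. We use $\kappa$ for parameter paths of the callee.

An exit valuation $\rho^{out}$ *matches* the call if it agrees with $\rho^{in}$ on the parameters. It determines the caller's next valuation $\rho'$. If $u$ is a pointer, the paths $u.\sigma$ are *result paths*.

In formulas about an edge, symbols with subscripts $p,q,\mathit{in},\mathit{out}$ are implicitly applied to $\rho,\rho',\rho^{in},\rho^{out}$, respectively.

## 3 Type System

### 3.1 Fractional Typings

We first state fractional typing pointwise, adding up the ownership of all variables that resolve to the same path.

A *fractional typing* gives each point a predicate $G_p(\rho)$, an ownership function $r_p(\rho,\pi)\in\mathbb R_{\ge0}$, and a refinement $\varphi_p(\rho,\pi,v)$. A valuation is *admissible* at $p$ if $G_p$ holds and $r_p(\pi)\le1$ for all $\pi$. The typing must satisfy (F0)–(F5).

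**(F0)** $G_{in}$ holds for *main*. At entries, $r$ vanishes outside parameter paths. At admissible valuations of entries and exits, the typing is *well formed*: $r(\pi)=0$ implies $r(\pi.i)=0$ and $\varphi(\pi,v)$ for all $i,v$.

For each basic edge and each admissible $\rho$:

**(F1)** An asserted formula holds. An access in mode $\mathsf R$ has $r_p(\omega)>0$. A store has $r_p(\omega)=1$ and $\omega\notin\Lambda$.

Moreover, whenever $\rho\to\rho'$, with $\varphi_p(\omega,\rho'(n))$ in the case of `n = y[e]`:

**(F2)** $G_q$ holds, and $\sum_{\mathrm{src}(\pi')=\pi}r_q(\pi')\le r_p(\pi)$ for every path $\pi$. Paths with source $\bot$ have $r_q=0$, and paths with source $\top$ have $r_q\le1$.

**(F3)** $\varphi_q(\pi',v)$ follows from $\mathrm{New}(\pi',v)$, and also from $\mathrm{Inh}(\pi,\pi',v)\wedge\varphi_p(\pi,v)$.

For each call edge and each admissible $\rho$, there is a *frame* $h$, a nonnegative function on paths. It is positive on $\Lambda$, and $h(\pi)=0$ implies $h(\pi.i)=0$. It satisfies:

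**(F4)** $G_{in}$ holds, $\varphi_p(\alpha\kappa,v)$ implies $\varphi_{in}(\kappa,v)$, and
$$h(\pi)+\sum_{\kappa\in C(\pi)}r_{in}(\kappa)\le r_p(\pi).$$

**(F5)** For every matching $\rho^{out}$ that satisfies $G_{out}$, the predicate $G_q$ holds. For every non-result path $\pi$,
$$r_q(\pi)\le h(\pi)+\sum_{\kappa\in C(\pi)}r_{out}(\kappa),$$
$$\bigl(h(\pi)=0\vee\varphi_p(\pi,v)\bigr)\wedge\bigwedge_{\kappa\in C(\pi)}\varphi_{out}(\kappa,v)\ \Rightarrow\ \varphi_q(\pi,v).$$
For result paths, $r_q(u.\sigma)\le r_{out}(\mathit{res}.\sigma)$, and $\varphi_{out}(\mathit{res}.\sigma,v)$ implies $\varphi_q(u.\sigma,v)$.

Unlike the ownership terms of [1], the function $r$ may take infinitely many values.

**Comparison with Fujiwara et al.** In the calculus of [1], call an annotation $\mathbf{alias}(x=t)$ *restating* if $x$ is bound by $\mathbf{let}\ x=t$. The annotations that their verifier inserts automatically have this form.

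A typing derivation is *lexical* if every annotation is restating and the following holds at each assignment or call that lies between $\mathbf{let}\ x=*y$ and an annotation $\mathbf{alias}(x=*y)$:

- $y$ is neither the target of the assignment nor an argument of the call; and
- the environment to which the typing rule is applied gives $y$ positive ownership at index $0$.

For programs over flat integer arrays these two conditions are vacuous.

A simply typed program $P$ of [1] with restating annotations translates to a program $\hat P$ of Section 2 as follows.

- Constructs become edges, $*y$ becomes $y[0]$, and a conditional becomes two `assume` edges. Each body starts with `assume true`.
- A variable $y$ in tail position is copied to its destination $u$, by `u = y` or by `u = y ⊞ 0; detach u`.
- A variable bound by $\boxplus$ is detached at the end of its scope. Its annotations, which cannot fail, are erased.
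- A pointer bound by a load is detached as soon as none of its annotations is reachable. These annotations become `alias x`.

Runs of $P$ and $\hat P$ correspond up to silent steps. (The calculus of [1] may reuse the base of an empty array, which can only remove errors.) Hence, if $\hat P$ is safe, $P$ neither gets stuck nor fails an annotation.

**Proposition 1 (Embedding).** *If $P$ has a lexical derivation in the system of [1], then $\hat P$ has a fractional typing. Its predicates are conjunctions of instances of the derivation's refinements, and its ownership functions are finite sums of instances of the derivation's ownership terms.*

### 3.2 Demand Typings

Let $m,m'$ range over $\{\mathsf R,\mathsf W\}$. Two modes *clash*, written $m\mathrel\#m'$, if at least one of them is $\mathsf W$. Each program point has the following predicates.

| Predicate | Intended meaning |
|---|---|
| $I_p(\rho)$ | The valuation may be reached. |
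| $D^m_p(\rho,\pi)$ | The cell at $\pi$ is demanded in mode $m$. |
| $V^{old}_p(\rho,\pi,v)$ | $\pi$ is a parameter path with no overwritten prefix, and may hold $v$. |
| $V^{new}_p(\rho,\pi,v)$ | $\pi$ is any other path, and may hold $v$. |
| $S^0_p(\rho,\pi)$ | The parameter path $\pi$ may still denote its original cell. |
| $S^m_p(\rho,\pi)$ | It may still do so after a copy demanded in mode $m$ has been taken. |
| $S^{\mathsf N}_p(\rho,\pi)$ | A proper prefix of the parameter path $\pi$ may have been overwritten. |

We use three abbreviations.

- $\mathrm{Step}$ is $I_p\wedge\rho\to\rho'$. For `n = y[e]` it has the further conjunct $V^{old}_p(\omega,\rho'(n))\vee V^{new}_p(\omega,\rho'(n))$.
- $\mathrm{Ret}$ is $I_p\wedge I_{out}$, for a matching $\rho^{out}$.
- $\mathrm{Skip}(\pi)$ is $\mathrm{Ret}\wedge\bigwedge_{\kappa\in C(\pi)}S^0_{out}(\kappa)$.

The system $\mathcal H(P)$ consists of the universal closures of the clauses below. Instances that apply $S$ to a non-parameter path are omitted.

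**Entries.**

- **(E)** $I_{in}$ holds for *main*. For every function, $I_{in}\Rightarrow S^0_{in}(\kappa)$, and $D^m_{in}(\pi)\Rightarrow\mathit{false}$ for non-parameter paths $\pi$.

**Basic edges.**

- **(B1)** $I_p\Rightarrow D^m_p(\omega)$ for an access in mode $m$; $I_p\Rightarrow\omega\notin\Lambda$ for a store; $I_p\Rightarrow\psi$ for `assert ψ`.
- **(B2)** $\mathrm{Step}\Rightarrow I_q$.
- **(B3)** $\mathrm{Step}\wedge\mathrm{New}(\pi',v)\Rightarrow V^{new}_q(\pi',v)$, and $\mathrm{Step}\wedge\mathrm{Inh}(\pi,\pi',v)\wedge V^b_p(\pi,v)\Rightarrow V^{b'}_q(\pi',v)$. Here $b'=b$ if $\pi'$ is kept, and $b'=new$ otherwise.
- **(B4)** $\mathrm{Step}\wedge D^m_q(\pi')\Rightarrow D^m_p(\mathrm{src}\,\pi')$, where $D^m_p(\top)$ is true and $D^m_p(\bot)$ is false.
- **(B5)** $\mathrm{Step}\wedge D^m_q(\pi)\wedge D^{m'}_q(\pi')\Rightarrow\mathit{false}$, for a copy pair $(\pi,\pi')$ and $m\mathrel\#m'$.
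- **(B6)** $\mathrm{Step}\wedge S^s_p(\pi)\Rightarrow S^s_q(\pi)$ for kept $\pi$ and every $s$; $\mathrm{Step}\Rightarrow S^{\mathsf N}_q(\pi')$ for assigned $\pi'$.
- **(B7)** $\mathrm{Step}\wedge S^0_p(\pi)\wedge D^m_q(\pi')\Rightarrow S^m_q(\pi)$, for a copy pair $(\pi,\pi')$.

**Call edges.** Here $\pi$ ranges over non-result paths.

- **(C1)** $I_p\Rightarrow I_{in}$; $\quad I_p\wedge V^b_p(\alpha\kappa,v)\Rightarrow V^{old}_{in}(\kappa,v)$; $\quad I_p\wedge D^m_{in}(\kappa)\Rightarrow D^m_p(\alpha\kappa)$.
- **(C2)** $I_p\wedge D^m_{in}(\kappa)\wedge D^{m'}_{in}(\kappa')\Rightarrow\mathit{false}$, if $\kappa\ne\kappa'$, $\alpha\kappa=\alpha\kappa'$ and $m\mathrel\#m'$.
- **(C3)** $\mathrm{Ret}\Rightarrow I_q$; $\quad\mathrm{Ret}\wedge S^{\mathsf N}_{out}(\kappa.0)\Rightarrow\alpha\kappa\notin\Lambda$.
- **(C4)** $\mathrm{Ret}\wedge V^{new}_{out}(\mathit{res}.\sigma,v)\Rightarrow V^{new}_q(u.\sigma,v)$; $\quad\mathrm{Ret}\wedge D^m_q(u.\sigma)\Rightarrow D^m_{out}(\mathit{res}.\sigma)$.
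- **(C5)** $\mathrm{Ret}\wedge V^{new}_{out}(\kappa,v)\Rightarrow V^{new}_q(\alpha\kappa,v)$; $\quad\mathrm{Ret}\wedge V^b_p(\pi,v)\wedge\bigwedge_{\kappa\in C(\pi)}V^{old}_{out}(\kappa,v)\Rightarrow V^b_q(\pi,v)$.
- **(C6)** $\mathrm{Ret}\wedge S^{\mathsf N}_{out}(\kappa)\wedge D^m_q(\alpha\kappa)\Rightarrow D^m_{out}(\kappa)$; $\quad\mathrm{Ret}\wedge S^{\mathsf N}_{out}(\kappa)\Rightarrow S^{\mathsf N}_q(\alpha\kappa)$; $\quad\mathrm{Ret}\wedge S^{\mathsf N}_p(\pi)\Rightarrow S^{\mathsf N}_q(\pi)$.
- **(C7)** $\mathrm{Skip}(\pi)\wedge D^m_q(\pi)\Rightarrow D^m_p(\pi)$; $\quad\mathrm{Skip}(\pi)\wedge S^s_p(\pi)\Rightarrow S^s_q(\pi)$ for $s\in\{0,\mathsf R,\mathsf W\}$.
- **(C8)** For $\kappa\in C(\pi)$: $\quad\mathrm{Skip}(\pi)\wedge S^m_{out}(\kappa)\wedge D^{m'}_q(\pi)\Rightarrow\mathit{false}$ if $m\mathrel\#m'$; $\quad\mathrm{Skip}(\pi)\wedge S^m_{out}(\kappa)\wedge S^0_p(\pi)\Rightarrow S^m_q(\pi)$.

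Clauses (C7) and (C8) take the place of recombining fractions. If a call leaves a path pointing to its original cell, a later demand on that path bypasses the call. The demand must not clash with any copy that the callee has taken.

A *demand typing* is a solution of $\mathcal H(P)$. Unknown predicates occur positively in premises, and each conclusion contains at most one. Solutions are therefore closed under nonempty intersections. Thus every program with a demand typing has a least one, its *principal* demand typing.

In the example of Figure 1, the principal typing has the following components for reachable $n$:
$$D^{\mathsf W}_{in}(pp.i)\iff S^{\mathsf N}_{out}(pp.i.j)\iff 0\le i<n,$$
$$D^{\mathsf R}_{out}(pp.i.j)\iff 0\le i<n\ \wedge\ 0\le j<n-i.$$
The second line is the inner ownership region that [1] obtains from a template.

### 3.3 Soundness

**Theorem 2 (Soundness).** *Every program that has a demand typing is safe.*

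The proof compares a run with a shadow run in which each root owns a private tree of values. Paths that denote the same cell have a common ancestor in the history of the run. We show that a read and a write on different branches of this history either violate a clause or are reconciled when a call returns.

## 4 Type Inference

### 4.1 Completeness

**Theorem 3 (Completeness).** *Every program that has a fractional typing has a demand typing.*

The solution is explicit. For a valuation $\rho$ of a function, let $r^\circ$ be $r_{in}$ at the entry valuation with the same parameter values. A parameter path is *captured* if $r^\circ(\tau)\ge1$ for some prefix $\tau$. It is *strictly captured* if this holds for a proper prefix.

Define $I_p(\rho)$ to hold when $\rho$ is admissible at $p$ and
$$r_p(\pi)\le r^\circ(\pi)\quad\text{for every parameter path }\pi\text{ that is not strictly captured.}\tag{1}$$

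For a real number $t$, let $0(t)$, $\mathsf R(t)$ and $\mathsf W(t)$ mean $t\ge0$, $t>0$ and $t\ge1$, respectively. Each remaining predicate is the conjunction of $I_p$ with the condition shown:
$$\begin{aligned}
D^m_p(\pi)&:\ m(r_p(\pi)),\\
S^s_p(\pi)&:\ s\bigl(r^\circ(\pi)-r_p(\pi)\bigr)\qquad(s\in\{0,\mathsf R,\mathsf W\}),\\
S^{\mathsf N}_p(\pi)&:\ \pi\text{ is strictly captured},\\
V^{old}_p(\pi,v)&:\ \varphi_p(\pi,v),\\
V^{new}_p(\pi,v)&:\ \varphi_p(\pi,v),\text{ and }\pi\text{ is captured if it is a parameter path.}
\end{aligned}\tag{2}$$

So $D$ tests the current ownership, and $S$ tests the ownership lost since entry. Neither test needs a lower bound on positive fractions.

**Proposition 4 (Strictness).** *Some program over integer references has a demand typing but no fractional typing.*

### 4.2 Nested Arrays

**Corollary 5.** *Let $P$ be a simply typed program of [1] whose annotations are restating, and let $d$ be its reference depth. In polynomial time, one can construct a CHC system over the integers with the following properties.*

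1. *If the system is satisfiable, $P$ neither gets stuck nor fails an annotation.*
2. *If $P$ has a lexical derivation, possibly after inserting restating annotations for $\boxplus$, the system is satisfiable.*
3. *If the formulas of that derivation are in Presburger arithmetic, the system has a solution in Presburger arithmetic.*
4. *Each predicate takes the integer variables of one function, at most $d$ indices, and at most one value. Auxiliary predicates for calls take the variables of both caller and callee.*

Apart from the auxiliary predicates, these are the kinds of arguments that the refinement phase of [1] already uses. For flat arrays, all restating annotations are erased. A single system for the unannotated program then covers every possible placement of them.

### 4.3 Recursive Data Structures

Records are arrays accessed at fixed offsets, so our language includes lists and trees. Their paths have unbounded length. Say that $P$ has *constant offsets* if all offsets and allocation sizes are literals, written in unary. Recursion may still move a pointer arbitrarily far.

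As in ConSORT's ownership phase, we now disregard integer values. Let $P^\circ$ be $P$ with all assertions and assumptions replaced by `assume true`. Obtain $\mathcal H^\circ(P)$ from $\mathcal H(P^\circ)$ by setting every $V$ to true and deleting valuations and the constraints on them. A fractional typing of $P^\circ$ is *value-independent* if $G$ and $\varphi$ are true everywhere and $r$ does not depend on $\rho$. Its dependence on the path is unrestricted.

Encode an index $i\ge0$ as $\mathtt a^i\#$ and an index $i<0$ as $\mathtt b^{-i}\#$. Encode a path by its variable followed by the codes of its indices.

**Theorem 6.** *Let $P$ have constant offsets.*

1. *Satisfiability of $\mathcal H^\circ(P)$ is decidable in exponential time. If it is satisfiable, its least solution consists of effectively regular sets of paths.*
2. *If it is satisfiable, no run of $P$ has an access error or a failing alias check.*
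3. *It is satisfiable whenever $P^\circ$ has a value-independent fractional typing.*

For example, suppose list nodes keep their data at offset $0$ and their successor at offset $1$. A function that overwrites every second element has the write demands $x.1^{2k}.0$ for $k\ge0$. The algorithm finds this set without being given its period or a recursive type template.

## 5 Discussion

**Non-lexical annotations.** The system of [1] can merge the shares of two pointers obtained in unrelated ways. A demand after such an annotation may be served by either pointer, and our clauses do not express this choice. We make no completeness claim for these derivations. Nor do we cover ConSORT's reads at zero ownership, which [1] also disallows.

**Solving the clauses.** Corollary 5 removes the incompleteness caused by ownership templates. CHC satisfiability remains undecidable, as it is for refinement inference alone, and a particular solver may fail to find an existing solution. We have not implemented the reduction and make no claim about solver performance.

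## 6 Related Work

**ConSORT and its extensions.** Our fractional rules reformulate those of Fujiwara et al. [1], which build on [2, 3]. Suenaga and Kobayashi [5] infer fractional ownership for recursive structures within a fixed family of recursive types. Nakayama et al. [6] combine fractions with lifetimes for integer references. Their system can recover ownership through dynamically chosen aliases, which ours cannot. We know of no earlier Horn system that has been proved to subsume lexical index-dependent fractional typings with one path per predicate.

**Liveness and usage.** The idea that an alias is harmless when it is dead underlies Boyland's alias burying [7]. Khedker et al. [8] propagate liveness backwards along heap access paths, much as (B4) does. The usage aspects of Aspinall, Hofmann and Konečný [9] distinguish destructive use, read-only use with sharing in the result, and read-only use without it. Konečný [10] refines this analysis by layers of a datatype. These systems are the closest antecedents of our predicates $D$ and $S$. Letting facts bypass a call is standard in interprocedural analysis [11]. Our contribution is to combine these ideas with indices and refinements in a way that provably loses no lexical fractional typing.

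**Permission inference.** Dohrau et al. [12] infer array permissions by a backward analysis with maximum elimination, using numerical invariants supplied by another analysis. Their theorem establishes that the inferred permissions are sufficient. Zhang et al. [13] infer Boolean ownership for access paths by constraint solving, in order to translate C to Rust.

**Heap encodings.** RustHorn [14] derives CHCs from programs whose ownership has already been checked. Cell morphing [15] and the sound and complete time-indexed encoding of Esen et al. [16] remove arrays or heaps without using ownership. Corollary 5 gives a different guarantee: a lexical typing yields a solution in the same arithmetic.

## 7 Conclusion

For lexical aliasing, fractional ownership can be replaced by demands that have principal solutions. Ownership and refinements for nested arrays are then inferred by one Horn problem, which also verifies the alias annotations. For recursive heaps with constant offsets and block sizes, the value-independent part of this problem is decidable. Implementing the reduction and extending it to dynamically chosen borrows remain future work.

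## Appendix A. Proofs

### A.1 Proof of Proposition 1

Given a valuation, the type of a pointer variable $w$ in [1] determines an ownership $r^w(\sigma)$ and a refinement $\varphi^w(\sigma,v)$ for each index sequence $\sigma$. We take the refinement to be true at cells that hold pointers. Variables absent from the environment have ownership $0$ and refinement true. In these terms:

- type addition adds ownership and conjoins refinements;
- subtyping lowers ownership and weakens refinements;
- well-formedness is the condition in (F0), imposed on each variable.

Associate with each point the environment to which the next syntax-directed rule is applied. At entries and exits, use the function's input and output types. Regard a result type as the type of the destination variable. Let $G_p$ be the conjunction of the refinements of the integer variables, and put
$$r_p(\pi)=\sum_{[w](\sigma)=\pi}r^w(\sigma),\qquad \varphi_p(\pi,v)=\bigwedge_{[w](\sigma)=\pi}\varphi^w(\sigma,v).$$

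Nothing is attached at entries and exits, so (F0) holds. Conditions (F2), (F3) and (F5) remain true when the target environment is weakened. This accounts for subsumption and for variables leaving scope. It remains to check the syntax-directed rules.

**Integer operations, conditionals, assertions, null and allocation.** Their rules give (F1)–(F3) directly. Null receives no ownership. An allocation receives ownership $1$ on exactly its cells, and none below them.

**Pointer bindings and annotations.** T-AddPtr, T-Var and T-Deref for pointers, and the two alias rules redistribute types by addition. Since annotations are restating, they do so only among pairs $(w,\sigma)$ that resolve to the same path. Thus $r$ and $\varphi$ are unchanged wherever $G_p$ holds. In particular, annotations for $\boxplus$ can be erased. T-Deref and T-AliasDeref require positive ownership of the accessed cell, which gives (F1).

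**Detachment.** This moves the contribution of $x$ from $[x](\sigma)$ to $x.\sigma$, as (F2) and (F3) allow.

**Integer loads.** T-Deref requires positive ownership and gives the loaded variable a consequence of the cell's refinement. It gives the cell such a consequence too, together with equality to the loaded variable. This satisfies (F1)–(F3), because $\mathrm{Inh}$ restricts $v$ to the loaded value.

**Stores.** T-Assign for $x:=y$ requires $r^x(0)=1$. By admissibility, every other pair that resolves to $\omega$ has ownership $0$. Each link has positive ownership through a variable other than $x$, since the derivation is lexical. Hence $\omega\notin\Lambda$.

By (P) and well-formedness, variables other than $x$ therefore contribute nothing at or below $\omega$. The rule splits a share from the type of $y$ and installs it as the contents of $x[0]$. For an integer $y$, this gives (F2) and (F3). For a pointer $y$, the path $\omega$ is not a prefix of $[y](\sigma)$: it is not a link, and every $[y](\sigma')$ has a smaller simple type than $\omega$. So the share moves along the copy pairs, as required.

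**Calls.** Let $h$ be the sum of the contributions of the variables that are not arguments. It is positive on $\Lambda$, since the derivation is lexical. If $h(\pi.i)>0$, then (P) and well-formedness give $h(\pi)>0$.

T-Call replaces the arguments' input types by their output types, types the result, and leaves the other variables unchanged. Where $h(\pi)=0$, the refinements of those other variables are true. This gives (F4) and (F5). ∎

### A.2 Proof of Theorem 2

Fix a demand typing and a run with configurations numbered $0,\ldots,T$. Predicates and paths at time $t$ refer to the topmost activation in configuration $t$.

#### Shadow values

We define a set $M_t$ of *marked* paths and a partial map $g_t$ from paths to values. Both are empty at time $0$. A parameter path is *touched* if it has a marked prefix. It is *replaced* if it has a marked proper prefix, and *original* if it is not replaced.

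- **Basic step from $t$.** A store marks $\omega$ and sets $g_{t+1}(\omega)$ to the stored value. Newly allocated cells receive $v_0$. For any other $\pi'$, put $g_{t+1}(\pi')=g_t(\mathrm{src}\,\pi')$, which is undefined if the source is $\bot$ or $\top$.
- **Call from time $s$.** Put $M_{s+1}=\emptyset$ and $g_{s+1}(\kappa)=g_s(\alpha\kappa)$. Other paths have no shadow value.
- **Return from exit time $t$ of the call made at $s$.** Put $M_{t+1}=M_s\cup\{\alpha\kappa\mid\kappa\in M_t\}$ and $g_{t+1}(u.\sigma)=g_t(\mathit{res}.\sigma)$. For a non-result path $\pi$, put $g_{t+1}(\pi)=g_s(\pi)$ if no element of $C(\pi)$ is touched. Otherwise put $g_{t+1}(\pi)=g_t(\kappa_\pi)$.

Here $\kappa_\pi$ is the touched element of $C(\pi)$ whose shortest marked prefix has the shortest image under $\alpha$. Ties are broken by the order of the parameters.

If $C(\pi)$ contains a replaced path, then $\kappa_\pi$ is replaced. The replaced elements of $C(\pi.i)$ are exactly the paths $\kappa.i$ with $\kappa\in C(\pi)$ touched. When there is one, $\kappa_{\pi.i}=\kappa_\pi.i$. The shadow value of a parameter path does not change while the path is untouched.

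An access at time $t$ is *faithful* if the accessed cell is allocated and holds $g_t(\omega)$. We assume that the accesses made by the first $T$ steps were faithful. We show that no instruction at time $T$ causes an error, and that its access is faithful or is to `nil`. Induction on $T$ then proves the theorem. All times below are at most $T$.

**Lemma 7 (Forward facts).** *At every time $t$, $I$ holds. Original paths satisfy $S^0$, and replaced paths satisfy $S^{\mathsf N}$. If $g_t(\pi)$ is an integer $v$, then $V^{old}(\pi,v)$ holds if $\pi$ is an untouched parameter path, and $V^{new}(\pi,v)$ holds otherwise.*

*Proof.* By induction on $t$. Entries are covered by (E) and (C1).

At a basic step, $\mathrm{Step}$ holds; for an integer load, this uses faithfulness. A parameter path is replaced after the step exactly if it was replaced before or is assigned. It is touched afterwards exactly if it was touched, is assigned, or is written. The claims follow from (B2), (B3) and (B6).

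At a return, $\mathrm{Ret}$ holds, so (C3) gives $I$. A parameter path $\pi$ of the caller is replaced afterwards exactly if it was replaced at the call or $C(\pi)$ contains a replaced path. The same holds for touched paths. Thus (C6) and (C7) give the claims about $S$.

For values, (C4) handles result paths, and the first clause of (C5) handles the case in which $C(\pi)$ contains a touched path. In the remaining case, every element of $C(\pi)$ still has the shadow value that $\pi$ had at the call. The second clause of (C5) applies. ∎

#### The history forest

A *position* is a pair $(t,\pi)$. We connect positions by five kinds of edges. Below, $s$ is the time of a call, and in the last two items $t$ is its exit time.

- *Keep:* $(t,\pi)\to(t+1,\pi)$ for a kept path at a basic step.
- *Copy:* $(t,\pi)\to(t+1,\pi')$ for a copy pair.
- *Entry:* $(s,\alpha\kappa)\to(s+1,\kappa)$.
- *Return:* $(t,\mathit{res}.\sigma)\to(t+1,u.\sigma)$, and $(t,\kappa_\pi)\to(t+1,\pi)$ if $\kappa_\pi$ is replaced.
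- *Skip:* $(s,\pi)\to(t+1,\pi)$ if $\pi$ is a non-result path and every element of $C(\pi)$ is original at time $t$.

Every position has at most one parent, so the edges form a forest. Its parentless positions, called *origins*, are the non-parameter paths at entries and the assigned paths with source $\bot$ or $\top$.

The *location* of $(t,x.i)$ is $x\boxplus i$, using the value of $x$ at time $t$. The location of $(t,\pi.i)$ is $g_t(\pi)\boxplus i$, and is undefined unless $g_t(\pi)$ is a pointer.

**Lemma 8 (Locations).** *The shadow value of the link of an attached variable $x$ is the value of $x$. The location of $(t,[x](i))$ is $x\boxplus i$. Location is constant on each tree.*

*Proof.* The first claim holds when $x$ is loaded, by faithfulness. It is preserved by later steps:

- A store has $\omega\notin\Lambda$ by (B1). By (P), no link is written or assigned.
- A detachment either keeps a link or moves it along a copy pair.
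- No link starts with a variable that is only now being defined.
- At a return, no element of $C(\lambda)$ is touched for a link $\lambda$, by Lemma 7 and (C3).

The second claim follows by induction on attachments.

For the third claim, consider an edge. If the child's path has length one, the claim follows from the second claim or from the immutability of variables. The same holds for the copy edge into $\omega.i$ at a pointer store, because the new shadow value of $\omega$ is the stored pointer.

In all other cases, the paths of the parent and child have the forms $\tau.i$ and $\pi.i$. By definition, the shadow value of $\pi$ at the child's time is that of $\tau$ at the parent's time. For a keep edge, this holds because $\pi$ is neither assigned nor written. For copy and entry edges it follows from (P). For result paths it is immediate, and for other return edges it uses $\kappa_{\pi.i}=\kappa_\pi.i$. For a skip edge, no element of $C(\pi)$ is touched. ∎

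A position *has mode* $m$ if $D^m$ holds there. By (B1), an accessed position has the mode of its access.

**Lemma 9 (Demands).** *Every ancestor of a position with mode $m$ has mode $m$, and the origin of its tree has source $\top$.*

*Proof.* Apply (B4) to keep and copy edges, (C1) to entry edges, (C4) or (C6) to return edges, and (C7) to skip edges. Lemma 7 supplies the other premises. Clauses (E) and (B4) exclude the other origins. ∎

#### Calls and separation

A descendant is *direct* if it is reached using only keep, entry and skip edges. A position counts as its own direct descendant. A position $(t,\omega)$ is *written* if the step from $t$ is a store with written path $\omega$.

**Lemma 10 (Returned calls).** *Suppose the call made at time $s$ has exit time $t$, and $\kappa$ is original at time $t$.*

1. *If $(s+1,\kappa)$ has a descendant with mode $m$ that is not direct, then $S^m(\kappa)$ holds at time $t$.*
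2. *The direct descendants of $(s+1,\kappa)$ have times at most $t$. The path $\kappa$ is in $M_t$ exactly if one of them is written. In that case, $g_t(\kappa)$ is the value stored by the last such write.*

*Proof.* By induction on $t-s$. Marks only accumulate, so $\kappa$ is original throughout the activation. It is therefore kept by each basic step and has a skip edge across each nested call. These edges form a chain from $(s+1,\kappa)$ to $(t,\kappa)$, and the last position has no children. An edge that leaves the chain is either a copy edge or an entry edge into a nested call. In the latter case, the induction hypothesis applies to its target.

For (1), consider the edge by which the route to the descendant leaves the chain. If it is a copy edge, its target has mode $m$ by Lemma 9, and (B7) gives $S^m(\kappa)$ at the next position of the chain. If it is an entry edge, the induction hypothesis and (C8) give the same conclusion. Clauses (B6) and (C7) carry this fact to time $t$.

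For (2), the bound on times follows from the description of the chain. The mark and shadow value of $\kappa$ can change in two ways. One is a store to $\kappa$. The other is the return of a nested call in which some $\kappa'\in C(\kappa)$ is marked. By induction, the marked $\kappa'$ are those whose entry positions have a written direct descendant. These positions have mode $\mathsf W$, so there is at most one by (C2). Its shadow value is the last value so written, and it is copied to $\kappa$. ∎

**Lemma 11 (Separation).** *Let two positions in one tree have clashing modes, and suppose neither is an ancestor of the other. Then their lowest common ancestor is a position $(s,\pi)$ at a call that has returned. One of the two lies below its skip edge. The other is a direct descendant of some $(s+1,\kappa)$ with $\kappa\in C(\pi)$.*

*In particular, distinct positions with the same time and clashing modes lie in different trees.*

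*Proof.* By Lemma 9, the lowest common ancestor has two children with clashing modes. A position at an exit has at most one child. A keep child together with a copy child contradicts (B5). Two entry children contradict (C2). So the children are a skip child and an entry child. If the position below the entry child were not direct, Lemma 10(1) and (C8) would give a contradiction. By Lemma 10(2), the two positions have different times. ∎

**Lemma 12 (Agreement).** *Suppose $(t,\pi)$ has a mode, and the origin of its tree is a newly allocated cell $c$. Then $c$ holds $g_t(\pi)$ at time $t$.*

*Proof.* Exactly one origin with source $\top$ has location $c$. By Lemmas 8 and 9, the stores to $c$ are therefore exactly the stores at written positions of this tree. We argue by induction along the route from the origin, where the claim holds. Every position on this route has a mode.

*Keep and copy edges.* Let the parent be $(t',\tau)$. If the step stores to $c$, then $\tau$ is the written path, by Lemma 11. The edge is then a keep edge, and the cell and its shadow receive the same value. Otherwise $\tau$ is not written, and both values are preserved.

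*Entry and return edges.* These preserve the heap and copy the shadow value.

*Skip edges.* Consider $(s,\tau)\to(t'+1,\tau)$. A store to $c$ during the call occurs at a position of this tree. That position has an ancestor at time $s$, because the call can be entered only through its entry edges. This ancestor has mode $\mathsf W$, so it is $(s,\tau)$ by Lemma 11.

Lemma 11, applied to the written position and $(t'+1,\tau)$, now shows that the written position is a direct descendant of some $(s+1,\kappa)$ with $\kappa\in C(\tau)$. By (C2), all stores to $c$ during the call have the same $\kappa$.

If there are no such stores, Lemma 10(2) shows that no element of $C(\tau)$ is touched. Both values are then preserved. Otherwise $\kappa$ is the only touched element, and its shadow value at the exit is the last value stored in $c$. ∎

We can now finish the proof of Theorem 2. An assertion at time $T$ holds by Lemma 7 and (B1). If an instruction accesses $y\boxplus e$, then $(T,\omega)$ has a mode and has location $y\boxplus e$. By Lemma 9, its origin was created by `nil` or by an allocation. In the first case the access is to `nil`. In the second case it is faithful, by Lemmas 8 and 12. A faithful access by `alias x` finds the value of $x$, by Lemma 8. ∎

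### A.3 Proof of Theorem 3

We check that the predicates defined by (1) and (2) satisfy every clause. Three observations are used throughout.

- The tests $0$, $\mathsf R$ and $\mathsf W$ are upward closed.
- If $m(t)$, $m'(t')$ and $m\mathrel\#m'$, then $t+t'>1$.
- If $I_p$ holds and a parameter path $\lambda$ has $r_p(\lambda)=1$, then $\lambda$ is captured. Indeed, either it is strictly captured, or (1) gives $r^\circ(\lambda)\ge1$.

Clause (E) follows from (F0), since $r^\circ=r_{in}$ at an entry.

**Basic edges.** Clause (B1) follows from (F1). Assume $\mathrm{Step}$, so that (F2) and (F3) apply. The function $r^\circ$ is the same at both ends of the edge.

By (F2), $\rho'$ is admissible, and ownership does not increase on kept paths. A written parameter path is captured, by (F1) and the third observation. An assigned parameter path properly extends the written path, so it is strictly captured. These facts give (B2) and (B6). Together with (F3), they give (B3).

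Clause (B4) follows from (F2). For a copy pair,
$$r_q(\pi)+r_q(\pi')\le r_p(\pi)\le1,$$
which gives (B5). If also $S^0_p(\pi)$ holds, then
$$r^\circ(\pi)-r_q(\pi)\ \ge\ r_p(\pi)-r_q(\pi)\ \ge\ r_q(\pi'),$$
which gives (B7).

**Entering a call.** Assume $I_p$, and fix a frame $h$. By (F0) and (F4), $\rho^{in}$ is admissible, so $I_{in}$ holds. Clauses (C1) and (C2) follow from (F4) and $r_p\le1$.

**Returning from a call.** Assume $\mathrm{Ret}$. For the callee, $r^\circ$ is $r_{in}$. Thus $I_{out}$ gives
$$r_{out}(\kappa)\le r_{in}(\kappa)\quad\text{unless }\kappa\text{ is strictly captured.}\tag{3}$$

The following claim handles overlapping arguments.

*Claim. Let $\kappa\in C(\pi)$ be captured. Then:*

- *(a) $h(\pi)=0$, and hence $\pi\notin\Lambda$;*
- *(b) $r_{out}(\kappa')=0$ for every other $\kappa'\in C(\pi)$;*
- *(c) if $\pi$ is a parameter path of the caller, it is captured, and strictly so if $\kappa$ is strictly captured.*

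Choose a prefix $\tau$ of $\kappa$ with $r_{in}(\tau)=1$, and put $\lambda=\alpha\tau$. By (F4), $r_p(\lambda)=1$, $h(\lambda)=0$, and $r_{in}$ vanishes on the other elements of $C(\lambda)$. Since $\lambda$ is a prefix of $\pi$, we obtain (a). The third observation gives (c).

For (b), note that $\lambda$ is not a link. By (P), $\lambda=\alpha\tau'$ for a prefix $\tau'$ of $\kappa'$. The paths $\kappa$ and $\kappa'$ start with different parameters, so $\tau'\ne\tau$ and $r_{in}(\tau')=0$.

Suppose a proper prefix of $\tau'$ had entry ownership $1$. The same argument, with the two parameters exchanged, would give a prefix of $\tau$ with entry ownership $0$. This contradicts well-formedness, since $r_{in}(\tau)=1$. So $\tau'$ is not strictly captured. By (3), $r_{out}(\tau')=0$, and well-formedness gives $r_{out}(\kappa')=0$. This proves the claim.

Now let $\pi$ be a non-result path. If no element of $C(\pi)$ is strictly captured, then (F4), (F5) and (3) give $r_q(\pi)\le r_p(\pi)$. If some $\kappa\in C(\pi)$ is strictly captured, then (F5) and the claim give
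$$r_q(\pi)\le r_{out}(\kappa)\le1,\tag{4}$$
and $\pi$ is strictly captured if it is a parameter path. Result paths have $r_q\le1$ by (F5). Hence $I_q$ holds.

If $S^{\mathsf N}_{out}(\kappa.0)$ holds, then $\kappa$ is captured. So (a) completes the verification of (C3). Clause (C4) and the second clause of (C5) follow directly from (F5). Clause (C6) follows from (4) and (c).

In the first clause of (C5), $\kappa$ is captured. By (a), the frame vanishes at $\alpha\kappa$. By (b) and well-formedness, the exit refinements of the other elements of $C(\alpha\kappa)$ are true. Thus (F5) gives $\varphi_q(\alpha\kappa,v)$, and (c) gives the rest of $V^{new}_q$.

Finally, assume $\mathrm{Skip}(\pi)$. Then $\delta(\kappa)=r_{in}(\kappa)-r_{out}(\kappa)$ is nonnegative for every $\kappa\in C(\pi)$. Conditions (F4) and (F5) give
$$r_q(\pi)+\sum_{\kappa\in C(\pi)}\delta(\kappa)\ \le\ r_p(\pi)\ \le\ 1.$$
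This gives (C7). Since $S^m_{out}(\kappa)$ implies $m(\delta(\kappa))$, it also gives the first clause of (C8). If $S^0_p(\pi)$ holds, it yields $r^\circ(\pi)-r_q(\pi)\ge\delta(\kappa)$, which gives the second. ∎

### A.4 Proof of Proposition 4

Consider the following program.

```
main:     x = alloc(1,0);  y = alloc(1,0);  res = f(x,y)
f(a,b):   n = b[0];  either { res = 0 }
                     or     { t = a ⊞ 0;  res = f(a,t);  detach t }
```

Let $I$, $V$ and $S^0$ be true everywhere. Let $D^{\mathsf R}$ hold of $a.0$ and $b.0$ throughout $f$, and of $x.0$ and $y.0$ after their respective allocations. Let everything else be false. This satisfies all the clauses.

Suppose there were a fractional typing. The function $f$ has a single entry valuation. The call in *main* makes it admissible and gives $\varphi_{in}(b.0,0)$. By (F1), $r_{in}(b.0)>0$. By (F2), the recursive call has an admissible valuation at which the ownership of $a.0$ is at most $r_{in}(a.0)$. At this call, $C(a.0)=\{a.0,b.0\}$. So (F4) gives $r_{in}(a.0)+r_{in}(b.0)\le r_{in}(a.0)$, a contradiction. ∎

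### A.5 Proof of Corollary 5

Take $\mathcal H(\hat P)$, and split each predicate according to the variable and length of its path. The maps $[x]$, $\mathrm{src}$ and $\alpha$ are given by linear index terms and linear side conditions. Each clause schema has polynomially many instances.

To express a conjunction over $C(\pi)$, introduce one auxiliary predicate for each pointer argument $y_j$. It holds if $\pi$ is outside the range of $[y_j]$, or if the corresponding parameter path satisfies the required atom. Two Horn clauses define it. This gives the time bound and (4).

Item (1) follows from Theorem 2. Restating annotations for $\boxplus$ do not affect $\hat P$, so (2) follows from Proposition 1 and Theorem 3.

For (3), the ownership functions from Proposition 1 take finitely many values, each on a Presburger-definable set. Every comparison in formulas (1) and (2) is therefore Presburger-definable. Quantification over paths is quantification over at most $d$ integers, with finitely many choices of variable and length. ∎

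### A.6 Proof of Theorem 6

For (2), extend a solution of $\mathcal H^\circ(P)$ by setting every $V$ to true. This is a demand typing of $P^\circ$, which is therefore safe. Every access or alias error of $P$ is also an error of $P^\circ$.

For (3), apply Theorem 3 to the value-independent typing. The resulting predicates do not depend on valuations, and $V^{old}_p$ is equivalent to $I_p$. In $P^\circ$, every valuation has a successor along each basic edge and a matching exit valuation at each call. Thus $I$, $D$ and $S$ satisfy $\mathcal H^\circ(P)$.

For (1), first compute the least values of the predicates $I_p$. They are propositional, and their defining clauses mention no other predicates. Substitute these values into the other clauses. The conditions on links in (B1) and (C3) concern finitely many fixed paths, and can be checked at the end.

In every remaining clause, the paths are related by restrictions of $[x]$, $\mathrm{src}$ and $\alpha$, by their inverses, or by renaming the initial variable. On codes, each of these maps is a union of polynomially many prefix replacements $uw\mapsto u'w$ of polynomial length.

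The only nontrivial case is adding a literal $k$ to the first index $i$. If $|i|\le|k|$, replace the whole code of $i$. Otherwise replace the prefix $\mathtt a^{|k|+1}$ by $\mathtt a^{|k|+1+k}$, or $\mathtt b^{|k|+1}$ by $\mathtt b^{|k|+1-k}$.

The domains and ranges of these maps, their complements, and the set of valid codes all have finite automata of polynomial size. Append an end marker to codes. Introduce auxiliary predicates for the states of these automata, for the replacements, and for the conjuncts of $\mathrm{Skip}$. Replace each conclusion *false* by a new predicate $\mathit{Bad}$, applied to a path of its clause. We obtain polynomially many rules of the form
$$A(uw)\ \Leftarrow\ B_1(u_1w)\wedge\cdots\wedge B_k(u_kw)\qquad(k\ge0),$$
where $w$ is a word variable and the other words are fixed.

With intermediate states to read $u$ one letter at a time, these are the rules of an alternating pushdown system. Their least model is the set of configurations that have a finite derivation tree, which is a backward reachability set.

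We use the following result of Bouajjani, Esparza and Maler [17]. Given an alternating pushdown system and an alternating automaton for a set of configurations, saturation computes an alternating automaton for its backward reachability set. Saturation adds transitions but no states, and runs in exponential time.

The resulting automaton has polynomially many states, so emptiness and membership can be decided in exponential time. The system $\mathcal H^\circ(P)$ is satisfiable exactly when $\mathit{Bad}$ is empty and the conditions on links hold. In that case, the automaton describes its least solution. ∎
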